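# How Many Kernel Functions Does an Adversary Need? RKHS Bandits with $m$-Term Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial RKHS bandit problem has been studied at two extremes: each reward is either one kernel function $K(\cdot,y)$ or an arbitrary element of the RKHS ball. We consider rewards of bounded norm that combine $m$ kernel functions, with hidden centers that may change in every round. For the Matérn kernel of smoothness $\nu$ on $[0,1]^d$ and every $m\ge2$, we prove that the minimax regret is $T^{(s+d)/(2s+d)}$ up to logarithmic factors, where $s=\max(\nu,\,2\nu+1-m)$. Thus $\lceil\nu\rceil+1$ terms are as hard as the whole ball in every dimension, and fewer terms are polynomially easier. We also determine the dependence on the size of the coefficients. Finally, we show that in the stochastic problem the number of terms needed for the full exponent grows at least linearly with $d$.

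## 1 Introduction

In the adversarial RKHS bandit problem, a learner repeatedly selects an arm and observes the value there of a reward function, which an adversary takes from a reproducing kernel Hilbert space (RKHS). Chatterji et al. (2019) introduced the problem for rewards consisting of a single kernel function. Takemori and Sato (2021) pointed out that such rewards are very special, since a general element of the RKHS needs infinitely many terms, and gave the first algorithm for the whole ball. For the Matérn kernel, the minimax regret on the ball is now known to be $T^{(\nu+d)/(2\nu+d)}$ up to logarithmic factors (Iwazaki, 2026; Zhang et al., 2026).

The method of Takemori and Sato gives the learner a space $V(X)=\operatorname{span}\{K(\cdot,y):y\in X\}$ with $X$ finite. In this paper we give these spaces to the adversary and ask how large $X$ has to be. That is, the reward in round $t$ lies in the unit ball of $V(X_t)$ for a hidden set $X_t$ of at most $m$ points.

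Our upper bound rests on the observation that an $m$-term function of unit norm has smoothness $s$, however close its centers are. The lower bound is the main difficulty. The usual hard instance hides a small bump, but a function with a few terms is visible far from its centers. Randomizing over such functions can cancel the *mean* reward away from the bump. The variance and higher moments, however, still reveal where the centers are. We show that the adversary can cancel the entire *distribution* of the reward, at all arms simultaneously, without using any additional term.

### Contributions

Let $W\in[1,\infty]$ bound the sum of the absolute values of the coefficients, where $W=\infty$ means no constraint. Put

$$s=\max(\nu,\,2\nu+1-m),\qquad D(T)=\min\left\{T^{\frac d{2s+d}},\ (W^2T)^{\frac d{4\nu+d}}\right\}.$$

1. We give an algorithm with regret $O(\sqrt{TD(T)\log T})$. If $m<\nu+1$ or $W=O(1)$, this improves polynomially on the best published bound $\widetilde O(T^{(\nu+d)/(2\nu+d)})$.
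2. For all $m\ge2$, $\nu$, $d$ and $W$, we prove a lower bound that matches up to logarithmic factors. In particular, the lower bound for the whole ball already holds with $\lceil\nu\rceil+1$ terms. For the Laplace kernel, two terms suffice.
3. We separate the stochastic and adversarial problems on the same class. For example, let $\nu=3/2$, $m=2$, $W=\infty$ and $d\ge2$, with centers in a bounded set. The stochastic regret is then $\widetilde O(T^{2/3})$, whereas the adversarial exponent is $(d+2)/(d+4)$.

## 2 Related Work

We begin with the adversarial problem. For Matérn kernels, the regret exponents obtained by Chatterji et al. (2019) and Takemori and Sato (2021) are $(2\nu+d)/(4\nu)$ and $(\nu+d)/(2\nu)$, respectively. The closest works are Iwazaki (2026) and Zhang et al. (2026), who attain $(\nu+d)/(2\nu+d)$. Iwazaki also proves a matching lower bound by reduction to the stochastic bound of Scarlett et al. (2017), with no restriction on the number of terms. Foster et al. (2022) show that adversarial regret is governed by the convex hull of the class of observation models. Our lower bound follows that principle, and the work lies in finding hard models inside this hull.

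Next, we turn to the stochastic problem. Liu et al. (2021) use local polynomials and misspecified linear bandits for Hölder rewards, and Singh (2021) treats Besov rewards. Flynn et al. (2025) study contextual bandits whose reward is a fixed sparse combination of infinitely many candidate features, with bounds polynomial in the number of arms.

Finally, we credit the tools we use. Bernstein inequalities bound strong norms on $V(X)$ by the RKHS norm, with constants depending on the separation of $X$ (Hangelbroek and Rieger, 2023; Wenzel, 2026). We need constants depending only on $|X|$, and obtain them from Nazarov (1993). Our algorithm combines local polynomials with an optimistic bias correction, as in Zimmert and Lattimore (2022), Iwazaki (2026) and Zhang et al. (2026). Representing each frequency band by kernel translates is in the spirit of DeVore and Ron (2010). Indistinguishable mixtures are a classical device for lower bounds (Lepski et al., 1999), and our stochastic algorithm is a method of moments similar to that of Wu and Yang (2020).

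## 3 Problem Formulation

Fix $d\ge1$ and $\nu,l>0$. The Matérn kernel is $K(x,y)=\Phi(x-y)$, where

$$\Phi(x)=\int e^{\mathrm i\omega\cdot x}S(\omega)\,d\omega,\qquad S(\omega)\propto(2\nu/l^2+|\omega|^2)^{-\nu-d/2},\qquad\Phi(0)=1.$$

We use the following standard facts (Wendland, 2004). We have $0<\Phi\le1$. The function $\Phi$ is real analytic off the origin, and each of its derivatives is bounded outside any neighborhood of the origin. The RKHS $\mathcal H$ on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$.

We write $F_y=F(\cdot-y)$ for translates. The arm set is $\mathcal A=[0,1]^d$. The centers lie in a set $\Omega\subseteq\mathbb R^d$ that contains the closed $2r$-neighborhood of $\mathcal A$ for some $r>0$, and $U$ denotes the closed $r$-neighborhood. Define

$$\mathcal F(m,W)=\Big\{f=\sum_{i=1}^ma_i\Phi_{y_i}\ :\ y_i\in\Omega,\ \|f\|_{\mathcal H}\le1,\ \sum_i|a_i|\le W\Big\}.$$

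Every such $f$ satisfies $|f|\le1$.

In the adversarial problem, a sequence $f_1,\dots,f_T\in\mathcal F(m,W)$ is fixed in advance. In round $t$ the learner selects $x_t\in\mathcal A$ and observes $f_t(x_t)$ without noise. The regret is $R(T)=\sup_{x\in\mathcal A}\sum_t(f_t(x)-f_t(x_t))$, and $R^*_T(m,W)$ is the minimax value of $\mathbf E[R(T)]$. In the stochastic problem all $f_t$ equal one function $f$, and the observations carry additive, conditionally $1$-sub-Gaussian noise.

We write $\lesssim$ for inequality up to a constant depending only on $d,\nu,l,m,\Omega$, and never on $T$ or $W$. The symbol $\lessapprox$ also allows a factor $(\log T)^C$ with such a constant $C$. We put

$$k=m-1,\qquad\tau=\min(k,\nu)=2\nu-s,\qquad\theta=\tfrac12\min(\nu,1),\qquad\epsilon(h)=\min(h^s,Wh^{2\nu}).$$

For $0<\lambda\le1$ and $h_T=D(T)^{-1/d}$, we have

$$\lambda^{2\nu}\epsilon(h)\le\epsilon(\lambda h)\le\lambda^\nu\epsilon(h),\qquad T\epsilon(h_T)^2h_T^d=1,\qquad T\epsilon(h_T)=\sqrt{TD(T)}.\tag{1}$$

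## 4 Results from Approximation Theory

This section shows that $m$-term functions are smooth and, conversely, that smooth functions are superpositions of $m$-term functions. All proofs are in the appendix.

### 4.1 Smoothness of $m$-Term Functions

For $f=\sum_ia_i\Phi_{y_i}$, put $E_f(\omega)=\sum_ia_ie^{-\mathrm i\omega\cdot y_i}$ and $\mu(f)=\|E_f\|_{L^2([-1,1]^d)}$. Then

$$f(x)=\int e^{\mathrm i\omega\cdot x}E_fS\,d\omega,\qquad\|f\|_{\mathcal H}^2=\int|E_f|^2S\,d\omega,$$

so $\mu(f)\lesssim\|f\|_{\mathcal H}$.

**Theorem 1** (Nazarov, 1993). *Let $P(t)=\sum_{i=1}^nc_ie^{\mathrm i\lambda_it}$ with $c_i\in\mathbb C$ and $\lambda_i\in\mathbb R$. If $J'$ is a subset of positive measure of an interval $J$, then $\sup_J|P|\le(C|J|/|J'|)^{n-1}\sup_{J'}|P|$, where $C$ is an absolute constant.*

**Lemma 2.** *If $f$ has at most $n$ terms, then $|E_f(\omega)|\le C_{n,d}(1+|\omega|)^{n-1}\mu(f)$.*

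**Proposition 3.** *Let $f\in\mathcal F(m,W)$. On every cube of side $h\le1$ there is a polynomial $P$ of degree at most $\lfloor2\nu\rfloor$ with $|f-P|\lesssim\epsilon(h)$. Moreover, $|f(x)-f(x')|\lesssim|x-x'|^\theta$.*

### 4.2 Superpositions of $m$-Term Functions

Fix a smooth radial function $\chi$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Let $P_{\le j}$ be the Fourier multiplier $\chi(2^{-j}\omega)$, and put $P_0=P_{\le0}$ and $P_j=P_{\le j}-P_{\le j-1}$. These operators are uniformly bounded on $L^1$ and $L^\infty$. For $j\ge1$, the spectrum of $P_jH$ lies in $O_j=\{2^{j-1}\le|\omega|\le2^{j+1}\}$.

Put $A_j=\min(2^{j\tau},W)$, so that $\epsilon(2^{-j})=A_j2^{-2\nu j}$. For $q\in\{0,1\}$, let $B_q$ consist of the $H\in L^1(\mathbb R^d)$ for which

$$\|H\|_{B_q}=\sup_{j\ge0}A_j^{-q}\,2^{j(2\nu+d)}\|P_jH\|_{L^1}$$

is finite. Note that $\|H\|_{B_1}\le\|H\|_{B_0}$. The next lemma is classical for Besov spaces (Bahouri et al., 2011, Chapter 2). We include a proof because we need uniformity in $W$.

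**Lemma 4.** *Let $\|\cdot\|$ be either of these norms.*

*(i) The supremum norm and the $\theta$-Hölder constant of $H$ are $\lesssim\|H\|$, and $\|H-P_{\le j}H\|_\infty\lesssim2^{-\nu j}\|H\|$.*

*(ii) $\|FH\|\lesssim\|F\|_\infty\|H\|+\|H\|_\infty\|F\|$.*

*(iii) There is $n_0\lesssim1$ with the following property. If $v$ is real, $\|v\|\lesssim1$ and $G$ is smooth, then $\|G(v)-G(0)\|\lesssim\|G\|_{C^{n_0}(J)}$, where $J=[-\|v\|_\infty-1,\|v\|_\infty+1]$.*

The space $B_0$ is generated by translates of $\Phi$. The space $B_1$ is generated, at high frequencies, by translates of the $m$-term functions

$$g_{j,i}(x)=A_j\sum_{n=0}^k(-1)^n\binom kn\Phi(x-n2^{-j}e_i),\qquad j\ge1,\quad1\le i\le d,$$

where $e_i$ are the coordinate vectors.

**Lemma 5.** *(i) $\|\Phi\|_{B_0}\lesssim1$, $\|g_{j,i}\|_{B_1}\lesssim1$ and $\|g_{j,i}\|_{\mathcal H}\lesssim\sqrt j$.*

*(ii) For $H\in B_0$ and $j\ge0$, there is $w$ supported in $U$ such that $\|w\|_{L^1}\lesssim\|H\|_{B_0}$ and $P_jH=\Phi*w$ on $\mathcal A$.*

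*(iii) For $H\in B_1$ and $j\ge1$, we have $P_jH=\sum_ig_{j,i}*w_{j,i}$, where $w_{j,i}$ has spectrum in $O_j$ and $\|w_{j,i}\|_{L^1}\lesssim\|H\|_{B_1}$.*

*(iv) Let $j\ge5$, let $v\in B_0$ satisfy $v(0)=0$, and let $w$ have spectrum in $O_j$ and $\|w\|_{L^1}\lesssim1$. Then $(g_{j,i}v)*w=H'+H''$ with $\|H'\|_{B_0}\lesssim\|v\|_{B_0}$ and $\|H''\|_{B_1}\lesssim2^{-j\theta}\|v\|_{B_0}$.*

## 5 Locally Misspecified Linear Bandit Problem

Proposition 3 leads to a linear bandit problem with block structure. Let a finite arm set $\mathcal A'$ be partitioned into $n$ cells, each carrying a space of functions of dimension at most $D_0$. Assume that $|f_t|\le1$ and that, on each cell, $f_t$ is uniformly within $\epsilon$ of an element of that space.

Choosing a basis on each cell gives feature vectors $\tilde x$ that span a space of dimension at most $nD_0$. The vector $\tilde x$ vanishes outside the block of its cell $[x]$. For a distribution $\pi$, put $Q(\pi)=\sum_x\pi(x)\tilde x\tilde x^{\mathrm T}$. By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020), there is $\pi$ with $\tilde x^{\mathrm T}Q(\pi)^{-1}\tilde x\le nD_0$ for all $x$.

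Set $\eta=\sqrt{\log|\mathcal A'|/(TnD_0)}$ and $\gamma=\min(2\eta nD_0,1/2)$. Our variant of EXP3 samples $x_t$ from $p_t=(1-\gamma)q_t+\gamma\pi$, where $q_t\propto\exp\big(\eta\sum_{t'<t}(\hat f_{t'}+b_{t'})\big)$ and, with $Q_t=Q(p_t)$,

$$\hat f_t(x)=f_t(x_t)\,\tilde x^{\mathrm T}Q_t^{-1}\tilde x_t,\qquad b_t(x)=\epsilon\sqrt{p_t([x])}\,\|\tilde x\|_{Q_t^{-1}}.$$

**Proposition 6.** *The expected regret of this algorithm on $\mathcal A'$ is at most $13\sqrt{TnD_0\log|\mathcal A'|}+6\epsilon\sqrt{D_0}\,T$.*

The misspecification is amplified only by the dimension of a single cell.

## 6 Main Results

First, we state the upper bound. Divide $\mathcal A$ into $\lceil1/h_T\rceil^d$ equal cubes. Run the algorithm of §5 on a grid of mesh about $T^{-1/\theta}$, using polynomials of degree at most $\lfloor2\nu\rfloor$ on each cube.

**Theorem 7.** *For $m\ge1$, $W\in[1,\infty]$ and $T\ge2$, this algorithm satisfies $\mathbf E[R(T)]\lesssim\sqrt{TD(T)\log T}$.*

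Next, we turn to the lower bound. The key step says that a noiseless $m$-term adversary can imitate a noisy bandit with any sufficiently small mean in $B_1$.

**Proposition 8.** *Let $m\ge2$ and let $T$ be large. There are $\lambda\in(0,1]$ with $1/\lambda\lessapprox1$, and distributions $\mathsf P_{x,\alpha}$ on $[-1,1]$ indexed by $x\in\mathcal A$ and $|\alpha|\le1$, with the following properties.*

*(i) $\mathsf P_{x,\alpha}$ has mean $\lambda\alpha$, and $\mathrm{KL}(\mathsf P_{x,0}\|\mathsf P_{x,\alpha})\le\alpha^2$.*

*(ii) For every $H$ with $\|H\|_{B_1}\le1$ and $|H|\le1$, there is a random $f\in\mathcal F(m,W)$ such that, for all $x\in\mathcal A$, the law of $f(x)$ is within total variation distance $T^{-3}$ of $\mathsf P_{x,H(x)}$.*

**Theorem 9.** *Let $m\ge2$. There are $C$ and $T_0$, depending only on $d,\nu,l,m,\Omega$, such that for all $T\ge T_0$ and $W\in[1,\infty]$,*

$$R_T^*(m,W)\ge\sqrt{TD(T)}\,(\log T)^{-C}.$$

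**Corollary 10.** *For $m\ge2$, up to logarithmic factors,*

$$R^*_T(m,\infty)=T^{\frac{s+d}{2s+d}},\qquad R_T^*(m,1)=T^{\frac{2\nu+d}{4\nu+d}}.$$

*The rate of the whole RKHS ball is reached if and only if $m\ge\nu+1$ and $T^{\nu/(2\nu+d)}\lessapprox W$.*

The table gives the exponents for $W=\infty$. A star marks the exponent of the whole ball.

| | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| $\nu=1/2$ | $\frac{2d+1}{2d+2}\,\star$ | $\frac{2d+1}{2d+2}\,\star$ | $\frac{2d+1}{2d+2}\,\star$ |
| $\nu=3/2$ | $\frac{d+2}{d+4}$ | $\frac{2d+3}{2d+6}\,\star$ | $\frac{2d+3}{2d+6}\,\star$ |
| $\nu=5/2$ | $\frac{d+4}{d+8}$ | $\frac{d+3}{d+6}$ | $\frac{2d+5}{2d+10}\,\star$ |

Finally, we show that the stochastic problem behaves differently.

**Theorem 11.** *Let $\Omega$ be bounded, $d\ge2$ and $2m-1<2\nu+d/2$. Put $\beta=\nu/\max(\nu,\,2m-1-\nu)$. In the stochastic problem on $\mathcal F(m,\infty)$, there is an algorithm with $\mathbf E[R(T)]\lesssim T^{2/(2+\beta)}\log T$.*

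**Remark 12.** This exponent does not depend on $d$, while the adversarial exponent tends to $1$ as $d\to\infty$. If $d>\max(\nu,1)$ and $m<(d+3\nu+2)/4$, the theorem applies and $2/(2+\beta)<(\nu+d)/(2\nu+d)$. Hence a stochastic environment needs more than $d/4$ terms to be as hard as the whole ball.

## 7 Discussion

Our results have several limitations.

The lower bound loses a power of $\log T$, which we have not optimized. It also places centers in a neighborhood of the arm set, although this neighborhood may be arbitrarily thin. The case $\Omega=\mathcal A$ is not covered.

The assumption $m\ge2$ is essential to our construction, because one term carries the noise and the others perturb it. For $m=1$, Theorem 7 holds, but we do not claim that it is sharp. We do not claim that Theorem 11 is sharp either, and its constant comes from a compactness argument.

Theorem 7 uses only two-sided bounds on $S$, so it extends to translation-invariant kernels with a comparable spectral density. Theorem 9 also uses derivative bounds on $S$ and the positivity of $\Phi$.

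## 8 Conclusion

For Matérn kernels, we determined up to logarithmic factors the adversarial minimax regret for every number $m\ge2$ of kernel functions and every coefficient budget. With unrestricted coefficients, each additional term removes one order of smoothness until that of the RKHS is reached. The adversary therefore needs only $\lceil\nu\rceil+1$ terms, independently of the dimension and the horizon.

# Appendix

## A Proofs

### A.1 Proofs of Lemma 2 and Proposition 3

Let $P$ be as in Theorem 1. By Markov's inequality, $|P|^2\le\int_{-1}^1|P|^2$ on a subset of $[-1,1]$ of measure at least $1$. Hence $\sup_{[-1,1]}|P|^2\le C_n\int_{-1}^1|P|^2$. Applying this to each coordinate in turn gives $\sup_{[-1,1]^d}|E_f|\le C_{n,d}\,\mu(f)$. For $|\omega|>1$, apply Theorem 1 to $t\mapsto E_f(t\omega)$ with $J=[0,1]$ and $J'=[0,1/|\omega|]$. This proves Lemma 2.

Let $Z_0=\{|\omega|\le1\}$ and $Z_j=\{2^{j-1}<|\omega|\le2^j\}$, so that $\int_{Z_j}S\lesssim2^{-2\nu j}$. The Cauchy–Schwarz inequality, Lemma 2 and the bound $|E_f|\le W$ give, respectively, the three terms in

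$$\int_{Z_j}|E_f|S\lesssim\min\{2^{-\nu j},\ \mu(f)2^{(k-2\nu)j},\ W2^{-2\nu j}\}\lesssim\epsilon(2^{-j}).\tag{2}$$

In the Fourier integral for $f$, discard the shells with $2^j>1/h$. On the other shells, replace $e^{\mathrm i\omega\cdot x}$ by its Taylor polynomial of degree $\lfloor2\nu\rfloor$ at the center of the cube. By (1) and (2), the error is

$$\lesssim\sum_{2^j\le1/h}(2^jh)^{\lfloor2\nu\rfloor+1}\epsilon(2^{-j})+\sum_{2^j>1/h}\epsilon(2^{-j})\lesssim\epsilon(h).$$

The Hölder bound follows from (2), from $|e^{\mathrm i\omega\cdot x}-e^{\mathrm i\omega\cdot x'}|\lesssim|\omega|^\theta|x-x'|^\theta$, and from $\theta<\nu$. ∎

### A.2 Proof of Lemma 4

Put $t_j=A_j^q2^{-j(2\nu+d)}$. Then $2^{-2\nu-d}\le t_{j+1}/t_j\le2^{-\nu-d}$.

(i) Bernstein's inequalities give $\|P_jH\|_\infty\lesssim2^{-\nu j}\|H\|$ and $\|\nabla P_jH\|_\infty\lesssim2^{(1-\nu)j}\|H\|$. The claims follow by summing over $j$.

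(ii) For $j\ge3$, put $F'=P_{\le j-3}F$ and $H'=P_{\le j-3}H$. Then $P_j(F'H')=0$ and $FH-F'H'=(F-F')H+F'(H-H')$. Moreover $\|F-F'\|_{L^1}\lesssim t_j\|F\|$, and likewise for $H$. This bounds $\|P_j(FH)\|_{L^1}$ as required. For $j\le2$, use $\|FH\|_{L^1}\le\|F\|_\infty\|H\|_{L^1}$.

(iii) Let $F^{[t]}=e^{\mathrm itv}-1$. The exponential series and (ii) give $\|F^{[t]}\|\lesssim1$ for $|t|\le1$. Since $F^{[2t]}=(F^{[t]})^2+2F^{[t]}$ and $|F^{[t]}|\le2$, part (ii) also gives $\|F^{[2t]}\|\lesssim\|F^{[t]}\|$. Hence $\|F^{[t]}\|\lesssim(1+|t|)^{n_0-2}$ for some $n_0\lesssim1$.

Multiply $G$ by a smooth cutoff supported in $J$ and equal to $1$ on $[-\|v\|_\infty,\|v\|_\infty]$. Then $G(v)-G(0)=\frac1{2\pi}\int\hat G(t)F^{[t]}dt$, and $|\hat G(t)|\lesssim(1+|t|)^{-n_0}\|G\|_{C^{n_0}(J)}$. ∎

### A.3 Proof of Lemma 5

The functions $\xi\mapsto2^{j(2\nu+d)}S(2^j\xi)$ and their reciprocals have derivatives of each order bounded uniformly in $j$ on $1/4\le|\xi|\le3$. Therefore

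$$P_n\Phi(x)=2^{-2\nu n}\psi_n(2^nx),\quad\text{with }\{\psi_n\}_{n\ge0}\text{ bounded in the Schwartz class.}\tag{3}$$

Write $g=g_{j,i}$. Its Fourier transform is $A_j(1-e^{-\mathrm i2^{-j}\omega_i})^k\hat\Phi(\omega)$.

(i) The bound on $\Phi$ follows from (3). So does

$$\|P_ng\|_{L^1}\lesssim A_j\min(1,2^{(n-j)k})\,2^{-n(2\nu+d)}\le A_n2^{-n(2\nu+d)}.$$

Since $\tau=\min(k,\nu)$, we also have $\|g\|_{\mathcal H}^2\lesssim\sum_{n\ge0}4^{j\tau}\min(1,4^{(n-j)\tau})4^{-n\nu}\lesssim j$.

(iii) Take smooth even functions $\zeta_1,\dots,\zeta_d$ that sum to $1$ on $1/2\le|\xi|\le2$, with $\zeta_i$ supported in $\{1/4<|\xi|<3,\ |\xi_i|>1/(4\sqrt d)\}$. On this set, $1-e^{-\mathrm i\xi_i}$ is bounded away from zero. Thus $\zeta_i(2^{-j}\omega)/\hat g(\omega)$ is $A_j^{-1}2^{j(2\nu+d)}$ times a dilate of a uniformly smooth, compactly supported function. As a multiplier on $L^1$, it has norm $\lesssim A_j^{-1}2^{j(2\nu+d)}$. Applying it to $P_jH$ gives $w_{j,i}$.

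(ii) Dividing by $\hat\Phi$ in the same way gives $P_jH=\Phi*w'$ with $\|w'\|_{L^1}\lesssim\|H\|_{B_0}$. Normalize $\|H\|_{B_0}=1$. It remains to represent $F=\Phi*(w'1_{U^c})$ on $\mathcal A$. Each derivative of $F$ is $\lesssim1$ within distance $3r/4$ of $\mathcal A$.

Cutting off a fundamental solution of a high power $\Delta^N$ of the Laplacian gives $\delta_0=\Delta^Nk_1+k_2$, with $k_1,k_2\in\mathcal H$ supported in the ball of radius $r/2$. Let $U'$ be the closed $r/2$-neighborhood of $\mathcal A$. On $U'$, the functions $\Delta^NF$ and $F$ agree with elements of $\mathcal H$ of norm $\lesssim1$.

Project these elements onto the closed span of $\{\Phi_y:y\in U'\}$. This preserves their values on $U'$. The projections have the form $\Phi*\sigma_1$ and $\Phi*\sigma_2$, where the distributions $\sigma_n$ are supported in $U'$ and $\int|\hat\sigma_n|^2S\lesssim1$. Hence

$$F=\Phi*(k_1*\sigma_1+k_2*\sigma_2)\quad\text{on }\mathcal A.$$

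The function in parentheses is supported in $U$. It is bounded, because $\|\hat k_n\hat\sigma_n\|_{L^1}\lesssim1$ by Cauchy–Schwarz.

(iv) Put $g'=P_{\le j-5}g$, $H'=(g'v)*w$ and $H''=((g-g')v)*w$. Both $H'$ and $H''$ have spectrum in $O_j$, so it suffices to bound their $L^1$ norms. Since $(g'P_{\le j-5}v)*w=0$,

$$\|H'\|_{L^1}\lesssim\|g'\|_\infty\|v-P_{\le j-5}v\|_{L^1}\lesssim2^{-j(2\nu+d)}\|v\|_{B_0}.$$

By Lemma 4(i), $|v(x)|\lesssim|x|^\theta\|v\|_{B_0}$. The centers of $g$ lie within $k2^{-j}$ of the origin, so (3) gives

$$\int|P_ng(x)|\,|x|^\theta dx\lesssim A_j2^{-n(2\nu+d)}2^{-j\theta}\qquad(n>j-5).$$

Summing over $n$ yields $\|H''\|_{L^1}\lesssim A_j2^{-j(2\nu+d)}2^{-j\theta}\|v\|_{B_0}$. ∎

### A.4 Proofs of Proposition 6 and Theorem 7

If $2\eta nD_0>1/2$ or $\epsilon>1$, the claimed bound exceeds $2T$, so assume otherwise. Write $f_t=\ell_t+\omega_t$, where $\ell_t$ is linear in $\tilde x$ and $|\omega_t|\le\epsilon$. Let $\mathbf E_t$ denote expectation given the past. Since $Q_t$ is block diagonal, Cauchy–Schwarz gives

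$$|\mathbf E_t\hat f_t(x)-\ell_t(x)|=\Big|\sum_{y\in[x]}p_t(y)\omega_t(y)\,\tilde x^{\mathrm T}Q_t^{-1}\tilde y\Big|\le b_t(x).$$

Thus $u_t=\hat f_t+b_t$ satisfies $f_t-\epsilon\le\mathbf E_tu_t\le f_t+\epsilon+2b_t$.

The sum of $p_t(x)\|\tilde x\|^2_{Q_t^{-1}}$ over a cell equals the dimension of its block. Hence $\langle p_t,b_t^2\rangle\le\epsilon^2D_0$ and $\mathbf E_t\langle p_t,\hat f_t^2\rangle\le nD_0$. Since $q_t\le2p_t$, we obtain $\langle q_t,b_t\rangle\le2\epsilon\sqrt{D_0}$ and $\mathbf E_t\langle q_t,u_t^2\rangle\le8nD_0$.

From $Q_t\succeq\gamma Q(\pi)$ we get $\eta|u_t|\le2\eta nD_0/\gamma=1$. The exponential weights inequality therefore gives, for every $x$,

$$\sum_t\big(u_t(x)-\langle q_t,u_t\rangle\big)\le\frac{\log|\mathcal A'|}\eta+\eta\sum_t\langle q_t,u_t^2\rangle.$$

Take expectations and add $2\gamma T$ for replacing $q_t$ by $p_t$. The regret is at most $\log|\mathcal A'|/\eta+12\eta TnD_0+6\epsilon\sqrt{D_0}T$, which proves Proposition 6.

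For Theorem 7, we have $D_0\lesssim1$, $n\lesssim D(T)$ and $\log|\mathcal A'|\lesssim\log T$. By Proposition 3 we may take $\epsilon\lesssim\epsilon(h_T)$, and the total discretization error is $\lesssim1$. The claim follows from (1). ∎

### A.5 Proof of Proposition 8

We work with the density of the logarithm of the reward. We measure how much of a fixed background distribution is needed to absorb a given perturbation of this density. We bound this cost first for perturbations in $B_0$, using two-term functions, and then for perturbations in $B_1$.

Put $L=\lceil3\log_2T\rceil$ and $\delta=2^{-L}$. The letter $\Lambda$ denotes a quantity $\lessapprox1$ that may change from line to line. It never depends on the parameters $a$ and $j_0$ introduced below.

Let $e^{-C_0}$ be the minimum of $\Phi$ on the ball of radius $\sqrt d+r$. Put $u=G(\Phi)$, where $G$ is smooth, $G(0)=0$ and $G=\log$ on $[e^{-C_0},1]$. Then $\|u\|_{B_0}\lesssim1$, $u(0)=0$, and

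$$u_y=\log\Phi_y\in[-C_0,0]\quad\text{on }\mathcal A,\text{ for all }y\in U.$$

**Step 1: the noise.** Fix a smooth probability density supported in $[-1,1]$ with nonnegative Fourier transform. Rescale it to a density $\rho$ supported in $|z|\le1/(L(L+1))$. Define $p$ and $\varphi$ by

$$\hat p=\hat\rho^{\,L+1},\qquad\hat\varphi=1-(1-\hat\rho)^L.$$

The second formula is the iterated "twicing" of Stuetzle and Mittal (1979). Both functions are supported in $[-1/L,1/L]$, and $p$ is a probability density.

Since $0\le\hat\rho\le1$, we have $0\le\hat p\le\hat\rho$, $0\le\hat\varphi\le L\hat\rho$ and $0\le\hat p(1-\hat\varphi)\le4^{-L}\hat\rho$. Hence derivatives of any fixed order of $p$ and $\varphi$ are $\lessapprox1$, and those of $p-p*\varphi$ are $\lessapprox\delta^2$. For $v\in\mathbb R$ and $n=1,2$, it follows that

$$p(z-v)\approx\int\varphi(b-v)\,p(z-b)\,db,\qquad p^{(n)}(z-v)\approx\int\varphi^{(n-1)}(b-v)\,p'(z-b)\,db,\tag{4}$$

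with errors $\lessapprox\delta^2$ in $L^1(dz)$.

**Step 2: the cost.** Put $I=[-L^2,C_0+6]$ and $C_1=2e^{C_0+6}$. Call $f$ *admissible* if $f/C_1\in\mathcal F(m,W)$ and $f>0$ on $\mathcal A$.

We work in $C(\mathcal A;L^1(\mathbb R))$, with norm $\|F\|=\sup_{x\in\mathcal A}\int|F(x,z)|\,dz$, and usually suppress the argument $x$. Write $\Gamma[v]=p(z-v(x))$. A *mixture* is an integral of $\Gamma[\log f]$ against a finite positive measure on admissible functions $f$. If the measure has mass one, the mixture at $x$ is the density of $\log(e^\xi f(x))$, where $\xi\sim p$ is independent of $f$. Our background is the mixture

$$M_*=\frac1{|I|}\int_I\Gamma[c+u]\,dc,$$

which comes from the functions $e^c\Phi$. Define

$$\operatorname{cost}(F)=\inf\big\{w+\delta^{-1}\|F+wM_*-M\|\ :\ w\ge0,\ M\text{ a mixture}\big\}.$$

This functional is subadditive and positively homogeneous. It vanishes on mixtures and is at most $\|F\|/\delta$. In particular it is continuous, so the cost of an integral is at most the integral of the costs. The errors in (4) have cost $\lessapprox\delta$.

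If $[c-1/L,c+1/L]\subseteq I$, then $|I|\,\|\varphi\|_\infty M_*-\int\varphi(b-c)\Gamma[b+u]\,db$ is a mixture. By (4),

$$\operatorname{cost}(-\Gamma[c+u])\le\Lambda.\tag{5}$$

For $q\in\{0,1\}$ and an interval $J$, put

$$\kappa_q(J)=\sup\Big\{\operatorname{cost}\big(H\,p'(z-c-(1-q)u)\big)\ :\ \|H\|_{B_q}\le1,\ c\in J\Big\}.$$

Trivially $\kappa_q(\mathbb R)\le\Lambda2^L$. Our goal is $\kappa_1(\{0\})\le\Lambda$.

**Step 3: two inequalities.** Let $\|v\|_{B_q}\lesssim1$, and let $J$ contain the $1/L$-neighborhood of $c+v(\mathcal A)$. Then, for $n=1,2$,

$$\operatorname{cost}\big(H\,p^{(n)}(z-c-(1-q)u-v)\big)\le\Lambda\|H\|_{B_q}(1+\kappa_q(J)).\tag{6}$$

Indeed, (4) replaces the argument by $\int H\varphi^{(n-1)}(b-c-v)\,p'(z-b-(1-q)u)\,db$. For $x\in\mathcal A$, only $b$ in a subinterval of $J$ of length $\lesssim1$ contributes. By Lemma 4, $\|H\varphi^{(n-1)}(b-c-v)\|_{B_q}\le\Lambda\|H\|_{B_q}$, and (6) follows.

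Next, let $y\in U$, $\|F\|_{B_q}\lesssim1$ and $0<a\le L^{-2}$. Suppose that both functions $e^c(\Phi_y\pm aF)$ are admissible. Suppose also that $J$ contains the $2/L$-neighborhood of $c+(u_y-(1-q)u)(\mathcal A)$. We claim that

$$\operatorname{cost}\big(\pm Fe^{-u_y}p'(z-c-u_y)\big)\le a^{-1}\operatorname{cost}(-\Gamma[c+u_y])+\Lambda a\,(1+\kappa_q(J)).\tag{7}$$

To see this, put $\tilde F=Fe^{-u_y}$, $v=\log(1+a\tilde F)$ and $z'=z-c-u_y$. Lemma 4 and the logarithmic series give $\|v\|_{B_q}\lesssim a$ and $\|v-a\tilde F\|_{B_q}\lesssim a^2$. In particular $|v|\le1/L$. By Taylor's formula,

$$-a\tilde Fp'(z')=p(z'-v)-p(z')+(v-a\tilde F)p'(z')-\int_0^1(1-t)\,v^2p''(z'-tv)\,dt.$$

The first term on the right is $\Gamma[\log(e^c(\Phi_y+aF))]$ and has cost zero. The second is $-\Gamma[c+u_y]$. By (6), the last two have cost at most $\Lambda a^2(1+\kappa_q(J))$. Dividing by $a$ gives one sign in (7), and replacing $F$ by $-F$ gives the other.

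**Step 4: perturbations in $B_0$.** Put $j_1=\lceil L/\nu\rceil$ and let $\|H\|_{B_0}\le1$. Apply Lemma 5(ii) to $P_j(He^u)$ for $j\le j_1$, and Lemma 4(i) to the remainder. We obtain

$$He^u=\int_U\Phi_{y'}w(y')\,dy'+O(\delta)\quad\text{on }\mathcal A,\qquad\|w\|_{L^1}\lesssim L.$$

For $c\in I$ and $y'\in U$, the two-term functions $e^c(\Phi\pm a\Phi_{y'})$ are admissible. Use (7) with $q=0$, $y=0$ and $F=\Phi_{y'}$, integrate against $w$, and apply (5). With $J^+=J+[-2/L,2/L]$, this gives

$$\kappa_0(J)\le\Lambda/a+\Lambda a\,\kappa_0(J^+)\qquad\text{whenever }J^+\subseteq I.$$

Choose $a=\min(L^{-2},1/(2\Lambda))$ and iterate $L$ times. The interval grows by $2$ at each end, and the remaining term is at most $2^{-L}\kappa_0(\mathbb R)\lessapprox1$. Hence $\kappa_0([-L^2+3,C_0+3])\lessapprox1$.

Let $I_1=[-L^2+C_0+4,\,2]$. For $c\in I_1$, $H\in B_0$ and $y\in U$, we deduce

$$\operatorname{cost}(H\,p'(z-c))\le\Lambda\|H\|_{B_0},\qquad\operatorname{cost}(-\Gamma[c+u_y])\le\Lambda.\tag{8}$$

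The first bound is (6) with $q=0$ and $v=-u$. For the second, put $v=u_y-u$ and apply (5) and (6) to

$$-\Gamma[c+u_y]=-\Gamma[c+u]+\int_0^1v\,p'(z-c-u-tv)\,dt.$$

The second bound says that noise carried by a kernel function centered at $y$ can be hidden in the background.

**Step 5: perturbations in $B_1$.** Now let $J^+=J+[-C_0-1,\,2/L]$, and assume $J^+\subseteq I_1$ and $c\in J$. Take $j_0\ge5$ with $k2^{-j_0}\le r/4$. Fix $j_0<j\le j_1$ and write $g=g_{j,i}$.

For $y\in U$, the functions $e^c(\Phi_y\pm ag_y)$ have only $m$ centers, because $y$ is already a center of $g_y$. These centers lie in $\Omega$. By Lemma 5(i) and $a\le L^{-2}$, the functions are positive on $\mathcal A$, have norm at most $2e^c$, and have coefficient sum at most $2e^cW$. They are therefore admissible, and (7) and (8) give

$$\operatorname{cost}\big(\pm g_ye^{-u_y}p'(z-c-u_y)\big)\le\Lambda/a+\Lambda a\,\kappa_1(J^+).\tag{9}$$

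We next remove the dependence on $u_y$. For $b\in Z=[-C_0-1,1/L]$, put $v^b=e^{-u}\varphi(b-u)-\varphi(b)$. Then $v^b(0)=0$, and $\|v^b\|_{B_0}\le\Lambda$ by Lemma 4(iii). For all $y\in\mathbb R^d$, define

$$N(y)=g_y\,p'(z-c)+\int_Z(gv^b)_y\,p'(z-c-b)\,db.$$

We claim that $\operatorname{cost}(\pm N(y))$ obeys the bound in (9) for every $y$.

- If $y\in U$, two applications of (4) show that $N(y)$ differs from $g_ye^{-u_y}p'(z-c-u_y)$ by $\lessapprox\delta^2$ in norm.
- If $y\notin U$, the segment containing the centers of $g_y$ is at distance at least $3r/4$ from $\mathcal A$. Since $A_j2^{-jk}\le1$, each derivative of $g_y$ is $\lesssim1$ within distance $r/2$ of $\mathcal A$. Thus $g_y$ agrees on $\mathcal A$ with a function of $B_0$ norm $\lesssim1$. Lemma 4(ii) and (8) give $\operatorname{cost}(\pm N(y))\le\Lambda$.

Let $\|H\|_{B_1}\le1$ and let $w=w_{j,i}$ be given by Lemma 5(iii). Integrating the definition of $N(y)$ gives

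$$(g*w)\,p'(z-c)=\int N(y)w(y)\,dy-\int_Z\big((gv^b)*w\big)\,p'(z-c-b)\,db.$$

By Lemma 5(iv) and (8), the last term has cost at most $\Lambda+\Lambda2^{-j\theta}\kappa_1(J^+)$.

Now sum over $i$ and $j_0<j\le j_1$. The low frequencies of $H$ are covered by (8), since $\|P_{\le j_0}H\|_{B_0}\lesssim2^{\nu j_0}$. The remainder $H-P_{\le j_1}H$ is uniformly $O(\delta)$. We conclude that

$$\kappa_1(J)\le\Lambda\,(a^{-1}+2^{\nu j_0})+\Lambda\,(a+2^{-\theta j_0})\,\kappa_1(J^+).$$

Choose $a$ and $j_0$ with $a^{-1}\lessapprox1$ and $2^{j_0}\lessapprox1$ so that the coefficient of $\kappa_1(J^+)$ is at most $1/2$. Iterate $L$ times from $J=\{0\}$. All the intervals lie in $[-(C_0+1)L,2]$, which is contained in $I_1$ for large $T$. As in Step 4, we obtain $\kappa_1(\{0\})\lessapprox1$.

**Step 6: conclusion.** Fix $\Lambda_*\lessapprox1$ larger than $1$, $\kappa_1(\{0\})$, $2|I|\,\|p'\|_\infty$ and $\sqrt{2|I|}\,\|p'\|_{L^2}$. On the support of $p'$ we have $M_*(x,z)=1/|I|$. Thus, for $|\alpha|\le1$,

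$$\pi_{x,\alpha}(z)=M_*(x,z)-\alpha\,p'(z)/\Lambda_*$$

is a probability density, and

$$\mathrm{KL}(\pi_{x,0}\|\pi_{x,\alpha})\le\int\frac{(\pi_{x,0}-\pi_{x,\alpha})^2}{\pi_{x,\alpha}}\le\alpha^2.$$

Let $\mathsf P_{x,\alpha}$ be the equal mixture of the law of $e^{z-1}/C_1$ under $\pi_{x,\alpha}$ and the law of $-e^{z-1}/C_1$ under $\pi_{x,0}$. It is supported in $[-1,1]$ and obeys the same KL bound. Integration by parts shows that its mean is $\lambda\alpha$, where $\lambda=\int e^{z-1}p(z)\,dz/(2C_1\Lambda_*)$. This proves (i).

For $H$ as in (ii), we have $\operatorname{cost}(-Hp')<\Lambda_*$. Hence there are $w\le\Lambda_*$ and a mixture $M$ with $\|-Hp'+wM_*-M\|\le\Lambda_*\delta$. The mixture $(M+(\Lambda_*-w)M_*)/\Lambda_*$ is then within $\delta$ of $\pi_{x,H(x)}$ in $L^1$, for every $x$. In particular its mass is within $\delta$ of $1$, and after normalization the distance is at most $2\delta$.

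Draw $f'$ from the normalized measure, $\xi$ from $p$, and $c$ uniformly from $I$, independently. Let $f$ be $e^{\xi-1}f'/C_1$ or $-e^{\xi+c-1}\Phi/C_1$, with probability $1/2$ each. Then $f\in\mathcal F(m,W)$, and the law of $f(x)$ is within $\delta\le T^{-3}$ of $\mathsf P_{x,H(x)}$. ∎

### A.6 Proof of Theorem 9

We use the change-of-measure argument of Auer et al. (2002). Put $h=1/\lceil2/h_T\rceil$ and divide $\mathcal A$ into $n=h^{-d}\ge2$ cubes of side $h$, with lower corners $z_i$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\max\psi=1$. Let

$$H_i(x)=\alpha\,\psi((x-z_i)/h),\qquad\alpha=c\,\epsilon(h).$$

By the smoothness of $\psi$ and (1),

$$\|P_jH_i\|_{L^1}\lesssim\alpha h^d\min\{1,(2^jh)^{-2\nu-d}\}\le c\,\epsilon(2^{-j})2^{-jd}.$$

Thus $\|H_i\|_{B_1}\le1$ for a small constant $c\le1/4$. By (1), we also have $T\alpha^2/n\le c^2$.

Fix a learner. Let $\mathbf E_i$ refer to the environment that answers an arm $x$ with a fresh sample from $\mathsf P_{x,H_i(x)}$, where $H_0=0$. Let $T_i$ count the plays in the interior of cube $i$, and choose $i\ge1$ with $\mathbf E_0T_i\le T/n$. By the chain rule, the KL divergence between the histories in environments $0$ and $i$ is at most $\alpha^2T/n\le c^2$. Pinsker's inequality gives $\mathbf E_iT_i\le T/2+cT\le3T/4$.

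Now draw $f_1,\dots,f_T$ independently from Proposition 8(ii) with $H=H_i$. The law of the resulting history is within total variation distance $T^{-2}$ of that in environment $i$. Hence $\mathbf ET_i\le3T/4+1/T$. Moreover, $|\mathbf Ef_t(x)-\lambda H_i(x)|\le2T^{-3}$ for every $x$, and $f_t$ is independent of $x_t$. Comparing with a maximizer of $H_i$, we get

$$\mathbf E[R(T)]\ge\lambda\alpha\,(T-\mathbf ET_i)-4T^{-2}\ge\lambda\alpha T/4-2.$$

By (1), $\alpha T\gtrsim\sqrt{TD(T)}$. Some fixed sequence of rewards achieves at least this average regret. ∎

### A.7 Proof of Theorem 11

Let $\phi_1,\phi_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\mathcal A)$. We first show that there is $N\lesssim1$ such that

$$\mu(g)\le N\max_{i\le N}|\langle g,\phi_i\rangle_{L^2(\mathcal A)}|\tag{10}$$

for every $g$ with at most $2m$ terms and centers in $\Omega$.

Suppose not. Then for each $N$ there is such a function $g^N$ with $\mu(g^N)=1$ and $|\langle g^N,\phi_i\rangle|<1/N$ for $i\le N$. Write $g^N=\Phi*\sigma_N$ with $\sigma_N$ discrete. By Lemma 2, $|\hat\sigma_N(\omega)|\lesssim(1+|\omega|)^{2m-1}$.

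Since $\Omega$ is bounded, multiplication by a fixed smooth cutoff leaves $\sigma_N$ unchanged. Hence convolution with a fixed Schwartz function leaves $\hat\sigma_N$ unchanged, and the gradients of $\hat\sigma_N$ are locally uniformly bounded. Along a subsequence, the centers converge to a finite set $Y$ and $\hat\sigma_N$ converges locally uniformly. The limit is the Fourier transform of a nonzero distribution $\sigma$ supported in $Y$.

The assumption $2m-1<2\nu+d/2$ means that $(1+|\omega|)^{2m-1}S\in L^2$. By dominated convergence, $g^N\to\Phi*\sigma\ne0$ in $L^2(\mathbb R^d)$. Off $Y$, this limit is a finite combination of derivatives of the $\Phi_y$, $y\in Y$. It is therefore real analytic on $\mathbb R^d\setminus Y$, which is connected because $d\ge2$. It is orthogonal to every $\phi_i$, so it vanishes almost everywhere on $\mathcal A$, and hence on all of $\mathbb R^d\setminus Y$. This contradiction proves (10).

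The algorithm plays $n=\lceil T^{2/(2+\beta)}\rceil$ independent uniform arms. For $i\le N$, it estimates $\langle f,\phi_i\rangle$ by the average of the observed rewards times $\phi_i(x_t)$. Each estimate has mean absolute error $\lesssim n^{-1/2}$. The algorithm chooses $\hat f\in\mathcal F(m,\infty)$ that minimizes the largest discrepancy from these estimates to within $1/n$. It then plays a maximizer of $\hat f$ in all remaining rounds.

By (10), $g=\hat f-f$ satisfies $\mathbf E\mu(g)\lesssim n^{-1/2}$. It has at most $2m$ terms and norm at most $2$. The argument for (2) gives, for every integer $j\ge0$,

$$\|g\|_\infty\lesssim(j+1)\,2^{j\max(0,\,2m-1-2\nu)}\mu(g)+2^{-\nu j}.$$

Note that $\max(0,2m-1-2\nu)=\nu(1/\beta-1)$. Choosing $2^{-\nu j}$ of order $n^{-\beta/2}$ gives $\mathbf E\|g\|_\infty\lesssim n^{-\beta/2}\log T$. The expected regret is at most $2n+2T\,\mathbf E\|g\|_\infty\lesssim T^{2/(2+\beta)}\log T$. ∎
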